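# An exact localization criterion for mixed-regular random trees with degrees at least three

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Large random graphs with prescribed degrees converge locally to random trees, whose eigenvalue density is governed by a Hammerstein equation. We prove that the solution of this equation also determines the spectral type of the tree. We assume that the degrees are bounded, at least 3, and not all equal. Outside a closed set of energies of Lebesgue measure zero, the solution defines a linear integral operator with a continuous spectral radius $\Lambda(\lambda)$. The adjacency spectrum is almost surely purely absolutely continuous where $\Lambda>1$, and pure point where $\Lambda\le1$. At the spectral edge, $\Lambda>1$ holds exactly when the largest eigenvalue of the finite graphs separates from the spectrum of the tree. In particular, the tree with 70% of degree 3 and 30% of degree 5 has both an extended phase and a band of localized states, with no disorder other than its degrees.

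## 1 Introduction

Consider a uniformly random simple graph $G_N$ with prescribed degrees, in which the proportion of vertices of degree $d$ tends to $x_d$. **Throughout, all degrees lie in $\{3,\dots,D\}$ and $0<x_D<1$.** With $\bar d$ the mean degree, put
$$
q_k=\frac{(k+1)x_{k+1}}{\bar d},\qquad \varphi(y)=\sum_{k=2}^{D-1}q_ky^k,\qquad K=\varphi'(1),\qquad E_0=2\sqrt{D-1}.
$$
The graphs converge locally to a tree $\mathbf T$ whose root $o$ has degree law $(x_d)$, while every other vertex independently has $k$ children with probability $q_k$. The adjacency operator $A$ of $\mathbf T$ has spectrum $[-E_0,E_0]$ almost surely, since $\mathbf T$ is a subtree of the $D$-regular tree and contains arbitrarily large balls of it.

Let $\Gamma(z)$ be the root entry of $(A-z)^{-1}$ on one branch, that is, on a tree where the root too has offspring law $(q_k)$. For $\operatorname{Im}z>0$,
$$
\Gamma=-\frac1{z+\Gamma_1+\dots+\Gamma_k},\tag{1}
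$$
with independent copies $\Gamma_i$. Hence $g(t)=\mathbb E e^{it\Gamma}$, $t\ge0$, solves
$$
g(t)=1-\int_0^\infty ds\,\sqrt{t/s}\,J_1(2\sqrt{ts})\,e^{izs}\varphi(g(s)).\tag{2}
$$
Up to conventions, this is the saddle point equation that Akara-pipattana and Evnin [1] obtained from field theory; see also [2]. It gives the eigenvalue density. It does not say, on its face, whether the states are extended or localized, and this is the direction in which [1] points at its end.

Physicists locate the Anderson transition on trees by a linear stability criterion [3,4]. For regular trees with a random potential that has a density, Aizenman and Warzel [5] proved complementary criteria for the two phases, leaving aside the critical case. Mobility edges were subsequently analyzed at large degree [6,7] and for Lévy matrices [8]. These arguments use continuous disorder, whereas ours is discrete. For Galton–Watson trees, absolutely continuous spectrum was constructed near the regular case in [9,10], and its existence is also the subject of the recent preprint [11]. We claim no priority for existence statements. Our goal is to determine the spectral type energy by energy, with no small parameter.

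Write $\langle x\rangle=(1+|x|^2)^{1/2}$ and $\mathcal H=L^2(\mathbb R,\langle x\rangle^2dx)$. Extended by $g(-t)=\overline{g(t)}$, the function $g$ is the characteristic function of the probability density
$$
\nu_z(x)=\frac1\pi\,\mathbb E\frac{\operatorname{Im}\Gamma(z)}{|x-\Gamma(z)|^2}.
$$
Let $\Omega$ be the open set of real energies near which $z\mapsto\nu_z\in\mathcal H$ extends continuously to the real axis. For $\lambda\in\Omega$, let $\kappa$ be the probability density with characteristic function $e^{i\lambda t}\varphi'(g(t))/K$. Define $\Lambda(\lambda)$ as the spectral radius on $L^2(\mathbb R)$ of
$$
(\mathcal Tf)(y)=\frac K{|y|}\int dx\,\kappa(-1/y-x)\,f(x).\tag{3}
$$

**Theorem 1.** *The complement of $\Omega$ is a compact subset of $(-E_0,E_0)$ of Lebesgue measure zero, and $\Lambda$ is continuous on $\Omega$. Almost surely, the following hold on $\mathbf T$.*

*(i) The spectrum in $\{\lambda\in\Omega:|\lambda|<E_0,\ \Lambda>1\}$ is purely absolutely continuous. The spectral measure of each vertex has a positive density almost everywhere on this set.*

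*(ii) The spectrum in $\{\lambda\in\Omega:\Lambda\le1\}$ is pure point. Each eigenspace there is spanned by vectors $\psi$ with $\sum_{\operatorname{dist}(o,v)=n}|\psi(v)|=O(\Lambda(\lambda)^n)$.*

We assert nothing about the spectrum outside $\Omega$. This set cannot always be empty, since the eigenvalue distribution may have atoms even when all degrees are at least 3 [12].

**Theorem 2.** *The function $\Lambda$ is even and decreases strictly to $0$ on $[E_0,\infty)$. The largest eigenvalue of $G_N$ converges in probability to $\lambda_*=\min\{\lambda\ge E_0:\Lambda(\lambda)\le1\}$. Moreover, there is $\varepsilon>0$ such that almost surely:*

*(i) If $\Lambda(E_0)>1$, equivalently $\lambda_*>E_0$, the spectrum of $\mathbf T$ in $|\lambda|>E_0-\varepsilon$ is purely absolutely continuous.*

*(ii) If $\Lambda(E_0)<1$, this part of the spectrum is pure point, with dense eigenvalues.*

The largest eigenvalue was studied by the cavity method in [13]. Part (i) is the counterpart of the extended edge states found at weak disorder in [5].

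Section 2 shows that the degrees generate an effective potential with a density. Sections 3–5 prove Theorem 1, and section 6 proves Theorem 2. In section 7 we show that the two ensembles plotted in [1] fall on opposite sides of Theorem 2.

Below, $c,C>0$ may depend on the degree law and the energy, and $\asymp$ denotes equality up to such factors.

## 2 Real-variable representation

For $\operatorname{Im}w\ge0$, let $P_w$ be the Cauchy law with center $\operatorname{Re}w$ and width $\operatorname{Im}w$. It is a point mass when $w$ is real. Let $J$ denote the image of a measure under $x\mapsto-1/x$; on densities, $Jf(x)=x^{-2}f(-1/x)$. Since $P_w*P_{w'}=P_{w+w'}$ and $JP_w=P_{-1/w}$, the law $\nu_z=\mathbb EP_{\Gamma(z)}$ solves
$$
\nu=\Phi_z(\nu):=J\Big(P_z*\sum_kq_k\nu^{*k}\Big).\tag{4}
$$
This passage to real variables is classical; see [14].

Call a real $\lambda$ a *good bulk energy* if:

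- $|\lambda|<E_0$, and $\arccos(\lambda/E_0)/\pi$ is irrational;
- $\Gamma=\Gamma(\lambda+i0)$ exists almost surely, with $\mathbb E|\Gamma|^{1/2}<\infty$.

Almost every $\lambda\in(-E_0,E_0)$ qualifies, by Fubini's theorem and the weak $L^1$ bound for Stieltjes transforms.

We also call every $|\lambda|\ge E_0$ *good*. Induction on the depth in (1) gives
$$
|\Gamma(\lambda)|\le a:=(D-1)^{-1/2}\qquad(|\lambda|>E_0).\tag{5}
$$
Monotone and then dominated convergence in the spectral representation extend this to the boundary values at $\pm E_0$.

At a good energy, (1) holds for the boundary values. Thus $\nu=\mathbb EP_\Gamma$ is the weak limit of $\nu_{\lambda+i\eta}$ and is the law of a real variable satisfying
$$
\xi=-1/Y,\qquad Y=\lambda+\xi_1+\dots+\xi_k.\tag{6}
$$
Let $\mu$ be the law of $Y$. Neither $\xi$ nor $\Gamma$ is constant, since $x(\lambda+kx)=-1$ cannot hold for two values of $k$. Also, $\Gamma$ is real exactly when all the $\Gamma_i$ are. The probability of this is a fixed point of $\varphi$, hence is $0$ or $1$.

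We use the following theorem of Li [15]. *Let $M$ be a random element of $SL_2(\mathbb R)$, with $\mathbb E\|M\|^\epsilon<\infty$ for some $\epsilon>0$, whose support generates a Zariski dense subgroup. Let $\nu$ be its stationary measure on the projective line. If $r$ is $C^1$, $\phi$ is $C^2$, and $\phi'\ne0$ on the support of $r$, then $\int e^{it\phi}r\,d\nu\to0$ as $|t|\to\infty$.*

**Lemma 3.** *At good energies, and at energies in $\Omega$, the laws $\nu$ and $\kappa$ have densities bounded by $C\langle x\rangle^{-2}$. At good bulk energies, both densities are also at least $c\langle x\rangle^{-2}$.*

*Proof.* Let $\lambda$ be good. The map $x\mapsto-1/(V+x)$ has matrix
$$
M(V)=\begin{pmatrix}0&-1\\1&V\end{pmatrix}.
$$
By (6), $\nu$ is stationary for $M(\lambda+\xi_2+\dots+\xi_k)$, whose norm has a moment of order $1/2$. For $V\ne V'$, the products $M(V)^{-1}M(V')$ and $M(V')M(V)^{-1}$ are nontrivial upper and lower unipotent matrices. Zariski density follows. Li's theorem, applied with cutoffs $r$ exhausting $\mathbb R$, gives $g(t)\to0$.

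We upgrade this to $g\in L^2$. Let $u_r$ be the uniform density on $[0,r]$. For a positive measure $\sigma$, put
$$
N_r(\sigma)^2=\|\sigma*u_r\|_2^2=\frac1r\iint\Big(1-\frac{|x-x'|}r\Big)_+d\sigma\,d\sigma.
$$
Suppose a map shrinks distances by at most an integer factor $B$. Then the image of $\sigma$ has $N_r^2$ at most $BN_{Br}(\sigma)^2\le BN_r(\sigma)^2$.

Put $b=|\lambda|+D$ and distinguish two cases in (6).

- If all $|\xi_i|\le1$, then $\xi=-1/Y$ with $|Y|\le b$.
- Otherwise, write a summand of largest modulus as $\xi_i=-1/Y_i$, and put $V=Y-\xi_i$. Then $\xi=Y_i/(1-VY_i)$ with $|1-VY_i|\le b$.

On the indicated domains, both maps shrink distances by at most $b^2$. For each fixed $i$, the variable $Y_i$ has law $\mu$ and is independent of $V$. A union bound over $i$ and Minkowski's inequality therefore give $N_r(\nu)\le CN_r(\mu)$, uniformly in $r$. Since $|\varphi(g)|\le|g|^2$, Plancherel's identity yields
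$$
\int|g|^2|\hat u_r|^2dt\le C\int|g|^4|\hat u_r|^2dt.
$$
Outside a fixed bounded interval, $C|g|^2\le1/2$, so that part of the right side can be absorbed in the left. Letting $r\to0$ gives $\nu\in L^2$. For $\lambda\in\Omega$, this holds by definition.

As $k\ge2$, the density $\mu$ is now bounded and continuous. Hence $\nu(x)=x^{-2}\mu(-1/x)\le Cx^{-2}$. One of the summands of a large $Y$ has modulus at least $c|Y|$, so $\mu(y)\le Cy^{-2}$. Thus $\nu$ is bounded, which proves the upper bound.

At a good bulk energy, $x\mapsto-1/(\lambda+(D-1)x)$ is conjugate to an irrational rotation of the projective line. By (6), it maps the nonempty open set $\{x\ne0:\nu(x)>0\}$ into itself, up to one point. So $\nu>0$ almost everywhere, and $\mu>0$ everywhere. This gives $\nu(x)\ge cx^{-2}$ away from $0$, then $\mu(y)\ge cy^{-2}$ for large $|y|$, and finally $\nu\ge c$ near $0$.

The law $\kappa$ is that of $\lambda+\xi_2+\dots+\xi_k$, with $k$ drawn with probability $kq_k/K$. It inherits both bounds. ∎

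Formula (3) now defines $\Lambda$ at every good energy.

## 3 The transfer operator

Let $V_1,V_2,\dots$ be independent with density $\kappa$. Define
$$
x_j=-\frac1{V_j+x_{j-1}},\qquad M_n=M(V_n)\cdots M(V_1),\qquad v_x=\frac{(x,1)}{\langle x\rangle},
$$
$$
\mathcal A_n=|x_1\cdots x_n|\frac{\langle x_0\rangle}{\langle x_n\rangle}=\frac1{\|M_nv_{x_0}\|}.
$$
This chain follows the recursion (6) along a path towards the root. The expectation of a sum over paths of length $n$ is $K^n$ times the corresponding expectation for the chain. Its transition density is $p(x,y)=y^{-2}\kappa(-1/y-x)$, and the kernel of $\mathcal T$ is $K|y|p(x,y)$.

Write $\mathcal Tf=U(K\kappa*f)$, where $Uf(y)=|y|^{-1}f(-1/y)$ is the unitary operator of Kunz and Souillard [16]. It fixes $e(x)=\langle x\rangle^{-1}$. The upper bound of Lemma 3 gives
$$
\int\kappa(s-y)\,\kappa(-1/y-x)\frac{dy}{|y|}\le Ce(s)e(x).
$$
Indeed, on $|y|\ge1$ the second factor is at most $Ce(x)^2$, and $\kappa*e\le Ce$. The substitution $y\mapsto-1/y$ handles $|y|\le1$ in the same way.

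Thus $\mathcal T^2$ has kernel at most $Ce(y)e(x)$. It is compact, and $\|\mathcal T^{n+4}\|\le C\langle e,\mathcal T^ne\rangle$. Therefore
$$
\Lambda=\lim_n\langle e,\mathcal T^ne\rangle^{1/n},\qquad
\langle e,\mathcal T^ne\rangle=K^n\,\mathbb E\int\frac{dx}{\langle x\rangle^2\|M_nv_x\|}\asymp K^n\,\mathbb E\frac{\log(2\|M_n\|)}{\|M_n\|}.\tag{7}
$$
The last step uses the singular value decomposition and the fact that $dx/\langle x\rangle^2$ is angular measure.

For the rest of this section, $\lambda$ is a good bulk energy.

**Lemma 4.** *For each $L\ge1$ there is $c_L>0$ such that, for every $x_0\in\mathbb R$,*
$$
\mathbb P(x_4\in dy,\ \mathcal A_4\ge L)\ge c_L\langle y\rangle^{-2}dy.
$$

*Proof.* Require that $|V_1|\in[1,2]$, with the sign of $x_0$. Then $|x_1|\le1$ and $|x_1|\langle x_0\rangle\ge1/3$. Next require $x_2\in[3L,6L]$. These two steps have probability at least $c_L$.

Given $y$, integrate $x_3$ over the unit interval where it has the sign of $-1/y$ and $|x_3|-1/|y|\in[1,2]$. There $|x_3y|\ge\langle y\rangle$, so $\mathcal A_4\ge L$. Both $V_3$ and $V_4$ stay bounded, so
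$$
p(x_2,x_3)\,p(x_3,y)\ge c_L|x_3y|^{-2}\ge c_L(1+2|y|)^{-2}.\qquad∎
$$

It follows that the kernel of $\mathcal T^4$ is $\asymp e(y)e(x)$. By the Perron–Frobenius theorem for strictly positive compact kernels, $\Lambda>0$ and there are functions $F,F^*\asymp e$ with $\mathcal TF=\Lambda F$ and $\mathcal T^*F^*=\Lambda F^*$.

For $u$ in the upper half-plane $\mathbb C_+$, put
$$
\delta(u)=\frac{\operatorname{Im}u}{\langle u\rangle^2},\qquad \chi_u(x)=\frac{\sqrt{\operatorname{Im}u}}{|x-u|}.
$$
Then $\|\chi_u\|_2^2=\pi$ and $U\chi_u=\chi_{-1/u}$.

**Proposition 5.** *At a good bulk energy, $\operatorname{Im}\Gamma(\lambda+i0)>0$ almost surely if and only if $\Lambda>1$.*

*Proof.* Suppose $\operatorname{Im}\Gamma>0$, and put $m=\mathbb E\chi_\Gamma\in L^2$. The square root is strictly subadditive and $k\ge2$, so
$$
Um(x)=\mathbb E\frac{\sqrt{\sum_i\operatorname{Im}\Gamma_i}}{|x-\lambda-\sum_j\Gamma_j|}
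<\mathbb E\sum_i\frac{\sqrt{\operatorname{Im}\Gamma_i}}{|x-\lambda-\sum_j\Gamma_j|}\le(K\kappa*m)(x).
$$
For the last step, fix $\Gamma_i$. The $i$-th term is bounded and subharmonic in each other $\Gamma_j$, so it increases on averaging over $P_{\Gamma_j}$. Thus $m<\mathcal Tm$, and pairing with $F^*$ gives $\Lambda>1$.

Conversely, suppose that $\Lambda>1$ and that $\Gamma$ is real. We compare upper quantiles of the imaginary part along the tree, an idea from [5].

For any $M\in SL_2(\mathbb R)$, the unit vectors with $\|Mv\|\le2$ have angular measure at least $c/\|M\|$. Matrices with $\|M_n\|>K^n$ contribute $O(n)$ to the last expression in (7). Hence, for standard Cauchy $x_0$,
$$
K^n\,\mathbb P(\mathcal A_n\ge1/2)\ge c\Lambda^n/n-C\longrightarrow\infty.
$$
Prepending four steps with $L=8$ from Lemma 4, we find a fixed $n$ for which
$$
\inf_{x_0}K^n\,\mathbb P(\mathcal A_n\ge4)\ge4.
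$$

Now run the chain at $z=\lambda+i\eta$, with each $V_j$ replaced by $z$ plus the sum of the $\Gamma(z)$ of the side branches. Because the boundary values are real, the resulting matrix converges almost surely to $M_n$ as $\eta\downarrow0$. Also, up to a phase, $v_u$ is within $C\delta(u)$ of a real unit vector. So there is $\delta_0>0$ such that, for all small $\eta$,
$$
K^n\,\mathbb P(\mathcal A_n\ge2)\ge3\quad\text{whenever }x_0\in\mathbb C_+,\ \delta(x_0)\le\delta_0.\tag{8}
$$
Since $\operatorname{Im}x_j\ge|x_j|^2\operatorname{Im}x_{j-1}$, we have $\delta(x_n)\ge\mathcal A_n^2\,\delta(x_0)$.

Put $p=D^{-2n}$. Choose $\tau>0$ and an event $B$ of probability $p$ with
$$
\{\delta(\Gamma(z))>\tau\}\subset B\subset\{\delta(\Gamma(z))\ge\tau\},
$$
breaking ties by independent randomization. Call a vertex $w$ of generation $n$ successful if its subtree satisfies $B$ and its path to the root has $\mathcal A_n\ge2$. One successful vertex forces $\delta(\Gamma(z))\ge4\tau$ at the root.

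The subtree of $w$ is independent of the side branches of its path. By (8), the expected number of successful vertices is therefore at least
$$
3\big(p-\mathbb P(\delta(\Gamma(z))>\delta_0)\big)=3p-o(1).
$$
Distinct subtrees are independent, so the expected number of successful pairs is at most $D^{2n}p^2=p$. Inclusion–exclusion gives $p\ge2p-o(1)$ as $\eta\downarrow0$, a contradiction. ∎

When $\Lambda\le1$, each vertex $v$ of a branch thus carries a real number $\xi_v=\Gamma_v(\lambda+i0)$ of law $\nu$, computed on its own subtree. Let $\rho$ be the root of the branch and $|v|$ the generation of $v$. Define
$$
\psi(v)=(-1)^{|v|}\prod_{\rho\le u\le v}\xi_u.
$$
By (1), $(A-\lambda)\psi=\delta_\rho$ pointwise.

**Proposition 6.** *At a good bulk energy with $\Lambda\le1$, almost surely $\sum_{|v|=n}|\psi(v)|=O(\Lambda^n)$ and $\psi\in\ell^2$.*

*Proof.* Let $H=F/\nu\asymp\langle x\rangle$, and put
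$$
W_v=H(\xi_v)\prod_{\rho\le u<v}|\xi_u|\ \ge\ c|\psi(v)|.
$$
Reveal the tree and its values from the root downwards. The unrevealed subtrees are conditionally independent, and each is conditioned only on its root value. For a bounded, compactly supported $f$,
$$
\mathbb E\Big[f(\xi_\rho)|\xi_\rho|\sum_{|w|=1}H(\xi_w)\Big]=\int f\,\mathcal TF=\Lambda\,\mathbb E[f(\xi_\rho)H(\xi_\rho)].
$$
So, given $\xi_\rho$, the sums $\Lambda^{-n}\sum_{|v|=n}W_v$ form a nonnegative martingale. This proves the first claim.

The second claim needs an additional argument to cover $\Lambda=1$. If $w$ is four generations below $v$, then $W_w/W_v\asymp\mathcal A_4$. Apply Lemma 4 with large $L$, and recall that $\nu(y)\le C\langle y\rangle^{-2}$. Given $\xi_v$, the expected number of such $w$ with $W_w\ge2W_v$ is at least $c$. There are at most $D^4$ candidates, so one exists with conditional probability at least $c'>0$.

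Fix $j\in\{0,1,2,3\}$, reveal the first $j$ generations, and start from $Z=\sum_{|v|=j}W_v$. Visit the vertices of generations $j,j+4,\dots$ in breadth-first order. At $v$, reveal four more generations and replace $W_v$ in $Z$ by the sum of the weights four generations below it.

This makes $Z$ a nonnegative supermartingale. Its squared increments are almost surely summable, by the Doob decomposition and Austin's theorem [17] that an $L^1$-bounded martingale has this property. The increment at $v$ is at least $W_v$ with conditional probability at least $c'$. The conditional Borel–Cantelli lemma for bounded nonnegative variables gives $\sum\min(W_v^2,1)<\infty$ over the visited vertices. The four choices of $j$ cover the tree. ∎

## 4 Stability of the saddle point

So far we have worked at individual energies. We now obtain control in their neighborhoods.

The space $\mathcal H$ is the Fourier transform of $H^1(\mathbb R)$, so it is a convolution algebra embedded in $L^1$. The map $J$ is an isometry of $\mathcal H$, with $\|xJf\|_2=\|f\|_2$. Hence $\Phi_z$ is a polynomial map of $\mathcal H$. Convolution with $P_z$ is strongly continuous in $z$, so $\Phi_z(f)$ and its derivative in $f$ are jointly norm continuous for $\operatorname{Im}z\ge0$. At a good energy, the derivative at $\nu$ is
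$$
\mathcal Lh=J(K\kappa*h).
$$

**Proposition 7.** *At every good energy, $\mathcal L$ has spectral radius less than $1$ on $\mathcal H_0=\{h\in\mathcal H:\int h=0\}$.*

*Proof.* If $h_n\to0$ weakly in $\mathcal H$, then $\hat h_n\to0$ boundedly and pointwise. Since $\kappa\in\mathcal H$, both $\kappa*h_n$ and $(x\kappa)*h_n$ tend to $0$ in $L^2$. Thus
$$
\|x\mathcal Lh_n\|_2\to0,\qquad\|\mathcal Lh_n\|_{\mathcal H}\le K\|xh_n\|_2+o(1).
$$
Applying this twice shows that $\mathcal L^2$ is compact. It suffices to exclude $\mathcal Lh=\theta h$ with $|\theta|\ge1$ and $0\ne h\in\mathcal H_0$.

The function $f=Jh=\theta^{-1}K\kappa*h$ is bounded. For $u\in\mathbb C_+$, put $R(u)=\int f(x)(x+u)^{-1}dx$. Replacing $h$ by $\bar h$ if necessary, we may assume $R\not\equiv0$. Since $\int h=0$,
$$
\int h(x)(x+u)^{-1}dx=u^{-2}R(-1/u).
$$
The eigenvalue equation becomes
$$
\theta R(u)=K\,\mathbb E[u_1^2R(u_1)],\qquad u_1=-1/(V+u),\quad V\sim\kappa.\tag{9}
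$$
Let $\beta(u)=\operatorname{Im}u\,|R(u)|$. The Cauchy–Schwarz inequality, applied to the integrals of both $f$ and $h$, gives $\beta\le C\sqrt\delta$. There are three cases.

*Bulk energies with $\Lambda\le1$.* Equation (9) gives $\beta(u)\le K\mathbb E\beta(u_1)$. The positive continuous function $\Psi(u)=\langle F^*,\chi_u\rangle$ satisfies $K\mathbb E\Psi(u_1)=\Lambda\Psi(u)$.

Also $\Psi\ge c\langle e,\chi_u\rangle\ge c\sqrt\delta\log(1/\delta)$. This follows by direct integration for $|u|\le1$, and by $u\mapsto-1/u$ otherwise. Hence $\beta/\Psi$ tends to $0$ as $\delta\to0$, and it attains a positive maximum at some $u$. The two relations above force the maximum to be attained also at $u_1$, for almost every $V$. This is impossible, because $V$ has unbounded support and $\delta(u_1)\to0$ as $|V|\to\infty$.

*Bulk energies with $\Lambda>1$.* Here $\Gamma\in\mathbb C_+$, and we first show that its law has no atoms. Otherwise, let $S$ be the finite set of atoms of maximal mass. For (1) to attain this mass, $\Gamma_2+\dots+\Gamma_{D-1}$ must lie almost surely in a translate of $-S$. Since $D\ge4$, this implies $|S+S|\le|S|$. So $|S|=1$ and $\Gamma$ is constant, which we have excluded. In particular, $R(\Gamma)\ne0$ almost surely.

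The expression averaged in (9) is bounded and holomorphic in $V\in\mathbb C_+$. We may therefore replace $V$ by $\lambda+\Gamma_2+\dots+\Gamma_k$, with $k$ still drawn from $kq_k/K$. Take $u=\Gamma_1$, multiply by $\operatorname{Im}\Gamma_1$, and average. In the notation of (1),
$$
|\theta|\,\mathbb E\beta(\Gamma)\le\mathbb E\Big[\sum_i\operatorname{Im}\Gamma_i\,|\Gamma|^2|R(\Gamma)|\Big]=\mathbb E\beta(\Gamma).
$$
Equality must hold in the triangle inequality. Thus $\Gamma^2R(\Gamma)$, $\theta R(\Gamma_1)$ and $\theta R(\Gamma_2)$ have the same argument almost surely. By independence, $\arg R(\Gamma)$ is constant, and hence so is $\alpha=\arg\Gamma$.

Then $-1/\Gamma$ lies on both rays $e^{i(\pi-\alpha)}\mathbb R_+$ and $\lambda+e^{i\alpha}\mathbb R_+$. A good bulk energy is nonzero, so these rays meet at most once. Again $\Gamma$ would be constant.

*Energies $|\lambda|\ge E_0$.* By (5), $V$ is bounded and $|V|\ge a+1/a$. Starting from $|u|\le a$, the iterates satisfy $|u_n|\le a$ and $\operatorname{Im}u_n\ge c^n\operatorname{Im}u$. As $f$ is bounded and integrable, $|R(u_n)|\le C_u(n+1)$. Iterating (9) gives
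$$
|R(u)|\le C_u(n+1)(Ka^2)^n.
$$
Since $K<D-1$, the function $R$ vanishes on a half-disc, a contradiction. ∎

Fix a good $\lambda$, and choose an equivalent norm on $\mathcal H_0$ in which $\|\mathcal L\|<1$. For $z$ near $\lambda$ with $\operatorname{Im}z\ge0$, the maps $\Phi_z$ are uniform contractions of a small ball about $\nu$ in $\nu+\mathcal H_0$. Their fixed points $\lim_n\Phi_z^n(\nu)$ depend continuously on $z$.

For $\operatorname{Im}z>0$, this fixed point is $\nu_z$. Indeed, $\Phi_z^n(\nu)=\mathbb EP_{\Gamma^{(n)}}$, where $\Gamma^{(n)}$ is the root resolvent of a truncated branch with real potentials on its last generation. These operators eventually agree with $A$ on each finitely supported vector, so they converge to $A$ in the strong resolvent sense.

Thus **every good energy belongs to $\Omega$**. On $\Omega$, the density $\kappa$ is continuous in $L^1$, so $\mathcal T^2$ is a norm continuous family of compact operators. Its spectral radius is therefore continuous. This proves the first sentence of Theorem 1.

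## 5 Extended and localized states

We now adapt the spectral averaging argument of Simon and Wolff [18]. Two branches at the root take the place of their random potential.

Let $\sigma_o$ be the spectral measure at $o$, and let $T_1,\dots,T_d$ be the branches at $o$. The resolvent entry is
$$
G_{oo}(z)=-\frac1{z+\Gamma_1+\dots+\Gamma_d}.
$$
Since $d-1\ge2$,
$$
\mathbb E[\operatorname{Im}G_{oo}(z)\mid d,T_i]=\pi\big(P_{z+\Gamma_i}*\nu_z^{*(d-1)}\big)(0)\le\pi\|\nu_z\|_2^2.
$$
The right side is bounded near compact subsets of $\Omega$. So the measure $\mathbb E[\sigma_o\mid d,T_i]$ is absolutely continuous on $\Omega$. Consequently, a Lebesgue-null subset of $\Omega$ that depends measurably on $T_i$ alone has $\sigma_o$-measure zero almost surely.

By Fubini's theorem, the conclusions of Propositions 5 and 6 fail for $T_i$ only on such a set. Almost surely, they therefore hold for all the branches at $\sigma_o$-almost every $\lambda\in\Omega$, as well as at Lebesgue-almost every $\lambda\in(-E_0,E_0)$.

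Recall that the singular part of $\sigma_o$ is carried by the energies where $\operatorname{Im}G_{oo}(\lambda+i0)=\infty$. Where $\Lambda>1$, every $\Gamma_i(\lambda+i0)$ lies in $\mathbb C_+$, and so does $G_{oo}(\lambda+i0)$. There is thus no singular part, and the density is positive.

Where $\Lambda\le1$, the $\Gamma_i(\lambda+i0)$ are real, so there is no absolutely continuous part. On the singular part, $\lambda+\sum_i\Gamma_i(\lambda+i0)=0$. By Proposition 6, the root vector of $T_i$ lies in the range of $A_{T_i}-\lambda$. Its spectral measure $\sigma_i$ therefore satisfies $s_i=\int(x-\lambda)^{-2}d\sigma_i(x)<\infty$. Hence
$$
\sigma_o(\{\lambda\})=\lim_{\eta\downarrow0}(-i\eta)G_{oo}(\lambda+i\eta)=\frac1{1+s_1+\dots+s_d}>0,
$$
and $\sigma_o$ is pure point on this set.

Finally, $G_{ov}=G_{oo}\prod_{o<u\le v}(-\Gamma_u)$. On each branch, the projection of $\delta_o$ onto the eigenspace is thus a multiple of the function $\psi$ of Proposition 6, and it has the asserted decay.

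The tree $\mathbf T$ is unimodular, so an almost sure property of its root holds almost surely at every vertex [19, Lemma 2.3]. This completes the proof of Theorem 1. ∎

## 6 The spectral edge

Trees are bipartite, so $\Lambda$ is even. Let $\lambda\ge E_0$. Then $V\in[a+1/a,\lambda]$, and the maps $x\mapsto-1/(V+x)$ send $[-1,1]$ into a fixed compact subset of $(-1,1)$.

In the basis $(1,1),(-1,1)$, the entries of $M(V)$ therefore lie between two positive constants. It follows that $\|M_nv_x\|\asymp\|M_n\|\le C^n$ for $|x|\le1$. Formula (7) becomes
$$
\Lambda(\lambda)=\lim_n\Big(\mathbb E\sum_{|v|=n}\prod_{\rho\le u\le v}|\Gamma_u(\lambda)|\Big)^{1/n}.\tag{10}
$$
The walk expansion shows that $\lambda|\Gamma_u(\lambda)|$ is nonincreasing. So $\lambda\Lambda(\lambda)$ is positive and nonincreasing, and $\Lambda$ decreases strictly to $0$. Parts (i) and (ii) of Theorem 2 now follow from Theorem 1, since $\pm E_0\in\Omega$ and the spectrum fills $[-E_0,E_0]$.

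It remains to identify the limit of the largest eigenvalue $\lambda_1$ of the adjacency matrix $A_N$ of $G_N$. Let $w_t$ be the expected number of walks of length $t$ from $o$ in $\mathbf T$. For $\lambda>E_0$,
$$
\sum_tw_t\lambda^{-t-1}=\mathbb E\sum_v|G_{ov}(\lambda)|.
$$
By (10), this converges when $\Lambda(\lambda)<1$ and diverges when $\Lambda(\lambda)>1$. Hence
$$
\lambda_*=\max\big(E_0,\ \limsup_tw_t^{1/t}\big).
$$

Local convergence gives $N^{-1}\langle\mathbf1,A_N^t\mathbf1\rangle\to w_t$ in probability. It also gives $\lambda_1\ge E_0-o(1)$, from the large $D$-regular balls. Together these imply $\lambda_1\ge\lambda_*-o(1)$.

For the upper bound, fix $\epsilon>0$. In the configuration model, the expected number of $s$-vertex sets spanning more than $(1+\epsilon)s$ edges is at most $(C(s/N)^\epsilon)^s$ when $s/N$ is small. The model is simple with probability bounded below. So, for some $\gamma>0$, with high probability $G_N$ has no such set of size at most $\gamma N$.

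On any set $S$ of size at most $\gamma N$, the max-flow theorem then splits the edges into weights $\vartheta_{uv}\ge0$ with
$$
\vartheta_{uv}+\vartheta_{vu}=1,\qquad\sum_v\vartheta_{uv}\le1+\epsilon.
$$
Following the orientation argument of [20], sum over the edges the inequality
$$
2|f_uf_v|\le\vartheta_{uv}(f_u^2/a+af_v^2)+\vartheta_{vu}(f_v^2/a+af_u^2).
$$
This bounds the norm of $A_N$ restricted to $S$ by $E_0+\epsilon/a$.

Let $f\ge0$ be a unit eigenvector for $\lambda_1$, and take $S=\{v:f_v>(\gamma N)^{-1/2}\}$. Then
$$
\lambda_1\le E_0+\epsilon/a+3D\|f1_{S^c}\|_2,\qquad\|f1_{S^c}\|_2^2\le\|f\|_1/\sqrt{\gamma N}.
$$
If $\lambda_1\ge E_0+2\epsilon/a$, it follows that $\|f\|_1^2\ge c_\epsilon N$. For every fixed even $t$, we then have
$$
c_\epsilon\lambda_1^t\le N^{-1}\langle\mathbf1,A_N^t\mathbf1\rangle=w_t+o(1).
$$
Letting $N\to\infty$, then $t\to\infty$, then $\epsilon\to0$ gives $\lambda_1\le\lambda_*+o(1)$. This proves Theorem 2. ∎

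## 7 Mixed-regular graphs

We first record a convenient sufficient condition for the extended phase.

**Lemma 8.** *If $2\sum_kq_k\log k>\log K$, then $\Lambda>1$ on a nonempty open subset of $(-E_0,E_0)$.*

*Proof.* Otherwise, continuity and Theorem 2 give $\Lambda\le1$ on all of $\Omega$. At a good bulk energy, let $w$ be a uniformly chosen child of $\rho$, so that $\mathbb E[kW_w/W_\rho]=\Lambda$. Jensen's inequality gives
$$
\mathbb E\log k+\mathbb E\log|\Gamma|\le\log\Lambda\le0.
$$
For $|\lambda|\ge E_0$, the same inequality follows from (10), by choosing a uniform child at each step.

Put $Q(z)=\exp\mathbb E\log\Gamma(z)$ and $\ell=\exp\mathbb E\log k$. Since Herglotz functions are outer, $|Q|\le1/\ell$ throughout $\mathbb C_+$. Also $\operatorname{Im}Q>0$, so $\omega=-1/Q-\ell^2Q$ has nonnegative imaginary part. At infinity,
$$
\omega(z)=z-(K-\ell^2)/z+O(z^{-3}).
$$
The Herglotz representation forces $K\ge\ell^2$, contrary to the hypothesis. ∎

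The first two cases below are the ensembles plotted in [1].

**Corollary 9.** *The following hold almost surely on $\mathbf T$.*

*(a) For $x_3=0.7$, $x_5=0.3$, the spectrum is pure point near its edges and purely absolutely continuous on some interval.*

*(b) If $\bar d>E_0$, in particular for $x_4=x_{12}=1/2$, the spectrum is purely absolutely continuous near its edges.*

*(c) Suppose the only degrees are $d\ge3$ and $D$, with $2\sqrt{D-1}>d$. Then the conclusion of (a) holds for all sufficiently small $x_D>0$.*

*Proof.* Part (b) follows from Theorem 2, since $\lambda_*\ge\bar d$.

In (a), we have $q_2=7/12$, $q_4=5/12$ and $K=17/6$, and Lemma 8 applies because $\frac{17}6\log2>\log\frac{17}6$. It also applies in (c), where $k$ concentrates at $d-1\ge2$. It remains to prove $\Lambda(E_0)<1$ in these two cases.

With $y_i$ independent copies of $|\Gamma(E_0)|$, define on $[0,a]$
$$
(\mathcal Sf)(y)=\sum_kkq_k\,\mathbb E[y'f(y')],\qquad y'=\frac1{E_0-y-y_2-\dots-y_k}.\tag{11}
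$$
By (10), $\Lambda(E_0)=\lim_n\big(\mathbb E[y_1\mathcal S^n1(y_1)]\big)^{1/n}$. The Appendix bounds this by $0.992$ in case (a).

For (c), the map $y\mapsto1/(E_0-(d-1)y)$ is a contraction of $[0,a]$. Its fixed point $u$ satisfies $(d-1)u<1$, because $E_0>d$. As $x_D\to0$, we have $y_i\to u$ in probability.

At $x_D=0$, the map $y\mapsto y'$ in (11) also contracts to $u$, so $\|\mathcal S^n1\|_\infty\le C((d-1)u)^n$. Choose $n$ for which this bound is less than $1$. Then $\|\mathcal S^n1\|_\infty<1$ for small $x_D$ too, and $\Lambda(E_0)\le\|\mathcal S^n1\|_\infty^{1/n}<1$. ∎

## 8 Conclusions

For bounded degrees that are at least 3 and not all equal, the solution of (2) determines the spectral type of the limiting tree outside a closed null set of energies. The critical set $\Lambda=1$ carries no continuous spectrum. At the edges, the criterion is the same one that decides whether the finite graphs have an outlying largest eigenvalue.

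Three questions remain open here. We have not excluded singular continuous spectrum on the exceptional null set. We have not counted the solutions of $\Lambda(\lambda)=1$. Finally, our localization statements concern the infinite tree; localization of individual eigenvectors of $G_N$, and their level statistics, would require further estimates.

## Appendix: The edge criterion for degrees 3 and 5

Here $E_0=4$. Comparison with the regular branches gives $y=|\Gamma(4)|\in[m,1/2]$, where $m=1-1/\sqrt2$. Write $\mathbb Ey=(1-p)m+p/2$. By convexity of $s\mapsto1/(4-s)$,
$$
(1-p)m+\frac p2\le\sum_{k=2,4}q_k\Big(\frac{1-p}{4-km}+\frac p{4-k/2}\Big).
$$
This gives $0.1224\,p\le0.0253$, so $p<0.21$.

Take $f(y)=1+(y-m)/2$. The expression $y'f(y')$ in (11) is increasing and convex in each of $y,y_2,\dots,y_k$. Its expectation can only increase if each $y_i$ is replaced by an independent variable equal to $m$ with probability $0.79$ and to $1/2$ with probability $0.21$.

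When $j$ of the $k$ variables equal $1/2$ and the others equal $m$, upper bounds for $y'f(y')$ are:

| | $j=0$ | $j=1$ | $j=2$ | $j=3$ | $j=4$ |
|---|---|---|---|---|---|
| $k=2$ | 0.2929 | 0.3148 | 0.3401 | | |
| $k=4$ | 0.3643 | 0.3984 | 0.4394 | 0.4894 | 0.5518 |

Binomial averaging with the weights $2q_2=7/6$ and $4q_4=5/3$ gives
$$
\mathcal Sf(m)<0.992=0.992f(m),\qquad\mathcal Sf(1/2)<1.083<0.992f(1/2).
$$
Since $\mathcal Sf$ is convex and $f$ is affine, $\mathcal Sf\le0.992f$ on the invariant interval $[m,1/2]$. Hence $\Lambda(4)\le0.992$.
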